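# Invertibility and spectral atoms of preferential attachment graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Barabási–Albert multigraph in which each new vertex sends a fixed number $m\ge2$ of edges to endpoints chosen independently and proportionally to degree. We prove that its adjacency matrix is invertible with probability tending to one if and only if $m\ge4$. Equivalently, this is exactly when $1$ is typically not an eigenvalue of the normalized Laplacian. For $m=2,3$ the kernel has linear dimension. We also prove that the limiting spectral measure of the normalized Laplacian is atomless if and only if $m\ge4$, and that for $m=3$ its only atom is at $1$. The proofs combine a mass transport formula for atoms, an exact identity for the cavity equations of the Pólya-point tree, and a multiscale Littlewood–Offord argument in which the oldest vertices are removed and then restored one at a time.

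## 1. Introduction

### 1.1 Motivation: exact eigenvalues of scale-free networks

Kharouf [14] proved that the eigenvalue distribution of the normalized Laplacian
$$L=I-D^{-1/2}AD^{-1/2}$$
of the Barabási–Albert graph [2] has a deterministic limit $\mu$. That theorem describes $\mu$ through the resolvent of an infinite random tree, and it leads to two basic questions.

The first is whether $\mu$ has atoms. The second concerns the eigenvalue $1$, whose multiplicity is $\dim\ker A$: is the adjacency matrix invertible? A weak limit theorem cannot establish invertibility, because it does not see $o(n)$ eigenvalues. We answer both questions for every $m\ge2$.

### 1.2 Preferential attachment: spectra and matchings

Berger, Borgs, Chayes and Saberi [3] identified the local limit of the model, the Pólya-point tree. Montealegre and Vu [17] studied the adjacency spectrum. For preferential attachment trees, Bhamidi, Evans and Sen [4] proved convergence of the spectral distribution, and Janson [13] computed the independence number, hence the nullity, which is linear.

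For $m\ge2$ the closest earlier work concerns matchings. Frieze, Pérez-Giménez, Prałat and Reiniger [10] showed, for the Bollobás–Riordan version of the model, that a perfect matching exists with high probability when $m\ge1260$ and does not exist when $m=2$. A perfect matching provides a nonzero term in the expansion of $\det A$, but it does not prevent cancellation. To our knowledge, invertibility had not been established for any fixed $m$.

### 1.3 Atoms of unimodular trees

Bordenave, Lelarge and Salez [5] computed the atom at zero for Galton–Watson trees from a two-step recursion. Bordenave, Sen and Virág [6] gave criteria for the existence of a continuous part. Salez [19] expressed every atom of the adjacency operator of a unimodular tree through the support of the eigenspace. His bounds on the set of atoms assume bounded degrees. In the Pólya-point tree the degrees have infinite variance and depend on a continuous age parameter.

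### 1.4 Invertibility of sparse random graphs

Costello, Tao and Vu [7] and Costello and Vu [8] proved invertibility by exposing one vertex at a time, which requires large degrees. For bounded average degree, Huang [12] and Mészáros [16] treated random regular graphs by counting over finite fields. Ferber, Kwan, Sah and Sawhney [9] treated the $k$-core of the Erdős–Rényi graph. They remove some vertices of high degree, bound the nullity of what remains by local convergence, and eliminate the kernel by putting those vertices back.

We use this last idea, but preferential attachment presents a further obstacle. Every vertex has exactly $m$ edges to older vertices. Hence the graph without its hubs already reveals which vertices are adjacent to hubs, and a kernel vector might vanish on all of them. Near the end of the process there are only about $\sqrt n$ such vertices, far too few for local convergence to control. We overcome this by an induction over a two-parameter family of subgraphs.

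### 1.5 Our contribution

For the model of [14] with fixed $m\ge2$, we prove that the following are equivalent:

- $m\ge4$;
- the adjacency matrix is invertible with probability tending to one;
- $\mu$ has no atoms.

For $m\ge3$ we show that $\mu$ has no atom other than possibly $1$. For $m=2,3$ we bound $\mu(\{1\})$ from below in terms of a linear differential equation. We do not determine this mass exactly, and for $m=2$ we do not exclude further atoms.

### 1.6 Organization

Section 2 states the results. Section 3 proves a formula for atoms on weighted trees. Section 4 treats atoms away from $1$, and Section 5 the atom at $1$. Section 6 excludes kernel vectors of small support. Section 7 proves invertibility.

## 2. Model, operators and main results

### 2.1 The preferential attachment multigraph

Fix $m\ge2$ and write $[n]=\{1,\dots,n\}$. The graph $G_2$ has $m$ parallel edges from vertex $2$ to vertex $1$. Let $d_t(v)$ be the degree of $v$ in $G_t$, and set
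$$\operatorname{vol}_t(S)=\sum_{v\in S\cap[t]}d_t(v),\qquad \pi_t(S)=\frac{\operatorname{vol}_t(S)}{2m(t-1)}.$$
Given $G_{t-1}$, vertex $t$ sends edges to $w_{t,1},\dots,w_{t,m}$, which are independent with law $\pi_{t-1}$. We call $w_{t,1}$ the *first endpoint* of $t$. Vertices with smaller labels are *older*.

We write whp for "with probability tending to one as $n\to\infty$". Constants $c,C>0$ may depend on $m$ and may change from line to line.

### 2.2 Operators and the empirical spectral distribution

Let $A_n$ be the adjacency matrix with multiplicities and $D_n$ the degree matrix. Put
$$W_n=D_n^{-1/2}A_nD_n^{-1/2},\qquad L_n=I-W_n.$$
Then $\|W_n\|\le1$. The empirical spectral distribution $\mu_n$ of $L_n$ satisfies $\mu_n(\{1\})=n^{-1}\dim\ker A_n$. Kernels are taken over $\mathbb R$, and $A_n[\Omega]$ denotes the principal submatrix indexed by $\Omega$.

### 2.3 The local weak limit and the limiting measure

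In the Pólya-point tree $(\mathcal T,o)$ each vertex has a position in $(0,1]$. The position of the root has density $2x$. Every other vertex has type L (older than its parent) or type R (younger than its parent). A vertex at position $x$ reproduces independently as follows.

- It has $m$ children of type L, or $m-1$ if it has type R itself. Their positions are independent and uniform on $[0,x]$.
- Its children of type R form a Poisson process of intensity $\Gamma/x$ on $[x,1]$. Here $\Gamma$ is a Gamma variable of unit scale and shape $m$, or shape $m+1$ if the vertex has type L.

**Theorem 2.1** (Local limit [3, Theorem 2.2 and Corollary 2.3]). *Give each vertex $v$ of $G_n$ the position $\sqrt{v/n}$, and choose a uniform root. This marked rooted graph converges locally in distribution to $(\mathcal T,o)$.*

As a local limit, $\mathcal T$ is unimodular [1]. In particular, for every nonnegative measurable function $h$ of the marked tree and two adjacent vertices,
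$$\mathbb E\sum_{v\sim o}h(o,v)=\mathbb E\sum_{v\sim o}h(v,o).\tag{2.1}$$

Let $W_\infty$ be the normalized adjacency operator of $\mathcal T$. Let $\mu$ be the expected spectral measure of $I-W_\infty$ at $\delta_o$.

**Theorem 2.2** (Limiting measure [14]). *The measures $\mu_n$ converge weakly in probability to $\mu$.*

This also follows, by taking moments, from local convergence in probability [11].

### 2.4 Main results and roadmap

Let $\varphi$ solve
$$\varphi''(r)+\frac{r^{m-1}}{(1-r)^2}\,\varphi(r)=0,\qquad\varphi(0)=0,\quad\varphi'(0)=1,\tag{2.2}$$
and let $r_m$ be the first zero of $\varphi'$ in $(0,1)$. This zero exists because the coefficient in (2.2) is not integrable at $1$.

**Theorem 2.3** (Invertibility).

1. *If $m\ge4$, then $\mathbb P(\det A_n\ne0)\to1$.*
2. *If $m\in\{2,3\}$, then $n^{-1}\dim\ker A_n\to\mu(\{1\})$ in probability, and $\mu(\{1\})\ge2r_m^m-1>0$.*

**Theorem 2.4** (Atoms). *If $m\ge3$, then $\mu(\{\lambda\})=0$ for every $\lambda\ne1$. For $m\ge2$, the measure $\mu$ is atomless if and only if $m\ge4$.*

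**Roadmap of the proof.**

**Step 1: A formula for atoms.** An atom equals the density of components of the support of the eigenspace minus the density of their boundary.

**Step 2: Eigenvalues other than $1$.** Each component sends at least $2m-1$ edges to the boundary. A differential inequality shows that boundary vertices receive too few such edges on average.

**Step 3: The eigenvalue $1$.** The formula reduces to a boundary term. For $m\ge4$ this forces the cavity equations to be trivial, and the conclusion survives deletion of the oldest vertices.

**Step 4: Small supports.** Every small nonempty set has a vertex with exactly one neighbor in it, so it cannot be the support of a kernel vector.

**Step 5: Restoring the hubs.** The oldest vertices are put back in reverse order of birth. The nullity stays below half the number of missing vertices until about $\log n$ remain, and these last vertices eliminate it.

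## 3. Eigenvectors on trees and a formula for atoms

### 3.1 Resonant edges

Let $W$ be a bounded self-adjoint operator on a locally finite forest, with $W_{uv}>0$ for $u\sim v$ and $W_{uv}=0$ otherwise. Fix $\theta\in\mathbb R$. Let $\Pi$ be the orthogonal projection onto $E=\ker(W-\theta)$, and put $S=\{v:\Pi_{vv}>0\}$.

For $u\sim v$, let $\mathcal T_{u\to v}$ be the component of $u$ after $v$ is removed. We use two notions.

- The edge $u\to v$ is *resonant* if the compression of $W$ to $\mathcal T_{u\to v}$ has an $\ell^2$ eigenvector for $\theta$ that is nonzero at $u$.
- The edge $u\to v$ is *open* if no edge $c\to u$ with $c\ne v$ is resonant.

Let $N(v)$ be the number of resonant edges into $v$.

The next two statements are weighted versions of results of Salez [19], and part (3) is the recursion of [5]. We include proofs because the weights are needed here.

**Lemma 3.1** (Local structure).

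1. *If $N(v)\ge1$, then $v\notin S$. Every resonant edge is open.*
2. *If $v\notin S$ and $u\sim v$, then $u\in S$ if and only if $N(v)\ge2$ and $u\to v$ is resonant.*
3. *Let $\theta=0$. Then $v\in S$ if and only if no edge into $v$ is open. Likewise, $u\to v$ is resonant if and only if no edge $c\to u$ with $c\ne v$ is open. The set $S$ is independent.*

*Proof.* (1) Let $g$ witness that $u\to v$ is resonant, and extend it by zero. Then
$$(W-\theta)g=W_{uv}\,g(u)\,\delta_v.\tag{3.1}$$
Pairing with $f\in E$ gives $f(v)=0$. The same argument inside $\mathcal T_{u\to v}$ gives the second claim.

(2) All $f\in E$ vanish at $v$. Hence $E$ consists of the sums of $\theta$-eigenvectors of the branches $\mathcal T_{u\to v}$ that satisfy the single constraint $\sum_{u\sim v}W_{uv}f(u)=0$. The claim follows.

(3) Suppose no edge into $v$ is open. By (3.1), each $\delta_u$ with $u\sim v$ is the image under $W$ of a vector vanishing at $v$. Subtracting multiples of these vectors from $\delta_v$ gives an element of $E$ that is nonzero at $v$.

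Conversely, let $f\in E$ with $f(v)\ne0$. Its restriction to the vertices at even distance from $v$ is still in $E$, so we may assume $f(u)=0$ for $u\sim v$. The equation at $u$ gives a neighbor $c\neq v$ with $f(c)\ne0$, and then $c\to u$ is resonant.

The same reasoning applies inside a branch. Finally, each neighbor $u$ of a vertex of $S$ has $N(u)\ge1$, so $S$ is independent by (1). ∎

### 3.2 The mass of an atom

**Proposition 3.2** (Atom formula). *Suppose that the weighted forest is random and satisfies (2.1). Put $s=\mathbb P(o\in S)$ and $e=\frac12\mathbb E\sum_{v\sim o}\mathbf 1\{o,v\in S\}$. Then*
$$\mathbb E\,\Pi_{oo}=s-e-\mathbb P(N(o)\ge2).\tag{3.2}$$

*Proof.* For $u\in S$, let $f_u=\Pi\delta_u/\|\Pi\delta_u\|$ and $h(u,v)=\sum_{x\in\mathcal T_{v\to u}}f_u(x)^2$. Then
$$\Pi_{uu}+\sum_{v\sim u}h(u,v)=1.\tag{3.3}$$

Suppose that $u\sim v$ both lie in $S$. For $f\in E$,
$$(W-\theta)(f\mathbf 1_{\mathcal T_{u\to v}})=W_{uv}\big(f(u)\delta_v-f(v)\delta_u\big).$$
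Hence $f(u)g(v)=f(v)g(u)$ for all $f,g\in E$. Thus $f_u=\pm f_v$, and $h(u,v)+h(v,u)=1$.

Suppose next that $N(v)\ge2$. For $u\sim v$, let $\alpha_u$ be $W_{uv}^2$ times the mass at $\theta$ of the spectral measure of $\mathcal T_{u\to v}$ at $u$. Put $\alpha=\sum_u\alpha_u$. When $\alpha_u>0$, the least squared norm of a branch eigenvector with $W_{uv}f(u)=x$ is $x^2/\alpha_u$.

For a neighbor $u\in S$, the vector $f_u$ is proportional to the element of $E$ of least norm with $W_{uv}f(u)=1$. By the description of $E$ in Lemma 3.1(2), that element has squared norm $1/\alpha_u$ on $\mathcal T_{u\to v}$ and $1/(\alpha-\alpha_u)$ elsewhere. So $h(u,v)=\alpha_u/\alpha$, and these numbers sum to $1$ over the neighbors of $v$ in $S$.

Now take the expectation of (3.3) on $\{o\in S\}$ and apply (2.1). ∎

For $W=W_\infty$, the left side of (3.2) is $\mu(\{1-\theta\})$.

### 3.3 Marked children in the Pólya-point tree

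For measurable $a,b:(0,1]\to[0,1]$, define
$$P(x)=\int_0^xb,\qquad Q(x)=\int_x^1a,\qquad U=x-P,\qquad V=x+Q.$$
Both $U$ and $V$ are nondecreasing, and $0\le U\le x\le V\le V(1)=1$.

Mark the children of a vertex independently. A child at position $y$ is marked with probability $a(y)$ if it has type R, and with probability $b(y)$ if it has type L. For a root at $x$, the number of marked older children is $\operatorname{Bin}(m,P/x)$. The number of marked younger children is independent of it and has generating function
$$t\mapsto\big(1+(1-t)Q/x\big)^{-m}.\tag{3.4}$$

Consequently the probabilities of having no marked child are
$$F=\frac{U^m}{V^m},\qquad a^*=\frac{xU^{m-1}}{V^m},\qquad b^*=\frac{xU^m}{V^{m+1}}\tag{3.5}$$
for the root, a vertex of type R, and a vertex of type L, respectively. The root has at least two marked children with probability
$$\Psi=1-F-\frac mx\,(a^*P+b^*Q).\tag{3.6}$$

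The compression of $W_\infty$ to the subtree of a child is determined by that subtree. These formulas therefore apply when a child is marked for being resonant, or open, toward its parent.

## 4. Absence of atoms away from 1

**Proposition 4.1.** *If $m\ge3$ and $\theta\ne0$, then $\mu(\{1-\theta\})=0$.*

*Proof.* Suppose that the atom is positive. Let $(a,b)$ be the resonance probabilities, and put $q(x)=Q(x)/x$.

**Step 1: double counting.** Since $\theta\ne0$, every vertex of $S$ has a neighbor in $S$, so $e\ge s/2$. Let $N^+$ count the resonant edges into $o$ from younger vertices. Every vertex has $m$ older neighbors. By Lemma 3.1(2), (2.1) and (3.2),
$$\mathbb E\big[N^+\mathbf 1\{N(o)\ge2\}\big]=ms-e\ge(2m-1)(s-e)>(2m-1)\,\mathbb P(N(o)\ge2).$$
Discarding negative terms gives $\mathbb E[(N^+-2m+1)\mathbf 1\{N^+\ge2\}]>0$. By (3.4), this reads
$$\int_0^12x\,g(q(x))\,dx>0,\qquad\text{where}\quad g(0)=0,\quad g'(q)=m\Big(1-\frac{1+(2m^2-1)q}{(1+q)^{m+2}}\Big).\tag{4.1}$$
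By convexity of $(1+q)^{m+2}$, the derivative $g'$ is negative on an interval $(0,q_0)$ and positive on $(q_0,\infty)$.

**Step 2: comparison.** By (4.1) we have $Q(0)>0$. Thus $q$ decreases strictly from $\infty$ until it reaches $0$, and it has an inverse $x(q)$ for $q>0$.

Resonant edges are open, so $a\le a^*\le(1+q)^{-3}$. Therefore, almost everywhere,
$$-xq'=q+a\le\max(1,q+\tfrac16).$$
The last bound follows from convexity of $q+(1+q)^{-3}$ and from $(11/6)^{-3}<1/6$. Define
$$X(q)=\exp\Big(-\int_0^q\frac{2\,dt}{\max(1,t+1/6)}\Big).$$
The differential inequality says that $x(q)^2/X(q)$ is nonincreasing in $q$. The sign pattern of $g'$ then gives
$$\int_0^12x\,g(q(x))\,dx=\int_0^\infty g'(q)\,x(q)^2\,dq\le\frac{x(q_0)^2}{X(q_0)}\int_0^\infty g'X .\tag{4.2}$$

**Step 3: the last integral is negative.** We have $\int_0^\infty X=(1+e^{-5/3})/2<0.6$ and $X(q)\ge e^{-2q}$. It is therefore enough to prove
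$$I_m:=\int_0^\infty\frac{1+(2m^2-1)q}{(1+q)^{m+2}}\,e^{-2q}\,dq>0.6 .$$
For $m\ge4$, the bound $1+q\le e^q$ gives $I_m\ge(2m^2+m+3)/(m+4)^2\ge39/64$.

For $m=3$, put $J_k=\int_0^\infty(1+q)^{-k}e^{-2q}\,dq$. Integration by parts gives $kJ_{k+1}=1-2J_k$. In terms of the exponential integral, $J_1=e^2E_1(2)=0.3613\ldots$ Hence
$$I_3=17J_4-16J_5=\frac{38-100J_1}{3}>0.6.$$
Thus (4.2) contradicts (4.1). ∎

## 5. The atom at 1

### 5.1 The cavity equations and a boundary identity

A *solution* consists of two pairs $(a_1,b_1)$ and $(a_2,b_2)$ such that
$$(a_2,b_2)=(a_1^*,b_1^*),\qquad(a_1,b_1)=(a_2^*,b_2^*),\qquad b_1\le b_2 .\tag{5.1}$$
We index the functions of Section 3.3 accordingly, and set
$$M=\int_0^12x\,(F_2-\Psi_1)\,dx,\qquad\rho_i=U_i(1).$$
Take $\theta=0$. By Lemma 3.1, the probabilities of being resonant (index $1$) and open (index $2$) form a solution. By (3.2), this solution has $M=\mu(\{1\})$.

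**Lemma 5.1** (Boundary identity). *Every solution satisfies $M=\rho_1^m+\rho_2^m-1$.*

*Proof.* From $a_2U_1=b_2V_1$ we get $x(a_2-b_2)=a_2P_1+b_2Q_1$. Therefore
$$\begin{aligned}(x^2F_1)'&=2xF_1+mx\big(a_2(1-b_1)-b_2(1-a_1)\big)\\&=2xF_1+m(a_2P_1+b_2Q_1)+mx(a_1b_2-a_2b_1).\end{aligned}$$
Add the same identity with the indices exchanged, so that the last terms cancel. By Fubini's theorem, $\int a_1P_2=\int b_2Q_1$ and $\int b_1Q_2=\int a_2P_1$. Hence
$$\rho_1^m+\rho_2^m=\int_0^12x(F_1+F_2)\,dx+2m\int_0^1(a_2P_1+b_2Q_1)\,dx.$$
By (3.6), the right side equals $M+1$. ∎

### 5.2 The case $m\ge4$

**Proposition 5.2** (Triviality). *Let $m\ge4$. A solution with $M\ge0$ has $a_1=b_1=0$ and $a_2=b_2=1$. In particular, $\mu(\{1\})=0$.*

*Proof.* Put $z=1-b_2$ and $\rho=\rho_2=\int_0^1z$.

**Step 1: $\Psi_1\ge0.71z^3$.** If $U_1(x)=0$, then $\Psi_1(x)=1$. Otherwise put $p=P_1/U_1$ and $q=Q_1/x$. Formulas (3.5) and (3.6) give
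$$1-z=(1+p)^{-m}(1+q)^{-m-1},\qquad\frac{1-\Psi_1}{1-z}=1+mp+(m+1)q+mpq .$$
Since $(1+q)^{1+1/m}\ge1+q+q/m$, the last expression is at most $1+m((1-z)^{-1/m}-1)$. For fixed $z$ this decreases in $m$. Taking $m=4$ and expanding in a power series, we obtain
$$\Psi_1\ge4-3z-4(1-z)^{3/4}\ge\sum_{j=2}^6c_jz^j,$$
where
$$(c_2,\dots,c_6)=\Big(\frac38,\frac5{32},\frac{45}{512},\frac{117}{2048},\frac{663}{16384}\Big).$$
Here $\sum c_j>0.71$ and $\sum(j-3)c_j<0$. The claim follows from $z^{j-3}\ge1+(j-3)\log z$.

**Step 2: $\int_0^12x\Psi_1\ge\frac23\rho^4$.** We may assume $\rho>0$. Write $\rho=2\sigma-\sigma^2$ with $0<\sigma\le1$. The function $z_*=\min(1,\sigma x^{-1/2})$ has integral $\rho$. Convexity and $z\le1$ give
$$2xz^3\ge2xz_*^3+6\sigma^2(z-z_*).$$
Integrating,
$$\int_0^12xz^3\,dx\ge\sigma^3(4-3\sigma)\ge\frac{243}{256}\,\rho^4.$$
The second inequality holds because $(4-3\sigma)/(\sigma(2-\sigma)^4)$ is minimized on $(0,1]$ at $\sigma=2/3$. Finally, $0.71\cdot243/256>2/3$.

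**Step 3: conclusion.** Put $t=\rho^4$. Using $V_2\le1$ and $M\ge0$,
$$1-\rho_1=\int_0^1\frac{xF_2}{V_2}\,dx\ge\int_0^1xF_2\,dx\ge\int_0^1x\Psi_1\,dx\ge\frac t3 .$$
Since $b_1\le b_2$, we have $\rho\le\rho_1\le1-t/3$. This forces $t<1/2$, because $(5/6)^4<1/2$. Lemma 5.1 now gives
$$1\le\rho_1^m+\rho^m\le(1-t/3)^4+t.$$
The right side is convex in $t$, equals $1$ at $t=0$, and is less than $1$ at $t=1/2$. Hence $t=0$. So $U_2\equiv0$, and (5.1) gives the result. ∎

### 5.3 The case $m\le3$

**Proposition 5.3** (Lower bound). *We have $\mu(\{1\})\ge2r_m^m-1$. Moreover, $r_2>3/4$ and $r_3>0.794$, so the bound is positive for $m=2,3$.*

*Proof.* **Step 1: a symmetric solution.** For $0\le r\le r_m$, define
$$x=\frac{c\,\varphi(r)}{1-r},\qquad V=x+c\,\varphi'(r),\qquad U=rV,\qquad a=\frac{xr^{m-1}}V,\qquad b=ra,$$
where $c$ is chosen so that $x=1$ at $r=r_m$. Then $dx/dr=V/(1-r)>0$. Equation (2.2) gives $dV/dx=1-a$, and hence $dU/dx=1-b$. Also $U=0$ at $x=0$, and $V=1$ at $x=1$.

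Thus $(a,b)=(a^*,b^*)$. By Lemma 5.1,
$$\int_0^12x(F-\Psi)\,dx=2r_m^m-1 .\tag{5.2}$$

**Step 2: a labelling of the tree.** Give the vertices at depth $d$ independent labels in $\{0,1\}$, with means $a(x)$ or $b(x)$ according to type and position. Label the edges directed toward the root by
$$\ell_{u\to v}=\prod_{c\sim u,\ c\ne v}(1-\ell_{c\to u}),\tag{5.3}$$
starting from these values. Since $(a,b)=(a^*,b^*)$, the laws obtained for different $d$ are consistent. They define a labelling of the infinite tree, which (5.3) extends to all directed edges.

Identity (2.1) remains valid for the labelled tree. To see this, let $\mathcal R_x$ and $\mathcal L_y$ be independent labelled subtrees of types R and L, with roots at positions $x$ and $y$. The expected sum of a function $H$ over the edges from $o$ to older vertices is
$$2m\iint_{y<x}\mathbb E\,H(\mathcal R_x,\mathcal L_y)\,dx\,dy.$$
The Mecke formula gives the same expression for the edges from younger vertices to $o$, because size-biasing raises the Gamma shape from $m$ to $m+1$.

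Let $\mathcal I$ be the set of vertices with no incoming label $1$, and $\mathcal J$ the set of vertices with at least two. By (5.3), all neighbors of $\mathcal I$ lie in $\mathcal J$. The left side of (5.2) is $\mathbb P(o\in\mathcal I)-\mathbb P(o\in\mathcal J)$.

**Step 3: comparison with the atom.** For $t>0$, let $\mathcal G=(W_\infty-it)^{-1}$. Let $\mathcal G_{v\to u}$ be the diagonal entry at $v$ of the corresponding resolvent of $\mathcal T_{v\to u}$. Trees are bipartite, so $\mathcal G_{uu}$ and $\mathcal G_{v\to u}$ lie on the positive imaginary axis. For $u\sim v$, it follows that
$$\mathcal G_{uv}=-\mathcal G_{uu}\,(W_\infty)_{uv}\,\mathcal G_{v\to u}>0.$$
The weights $\omega_{uv}=(W_\infty)_{uv}\mathcal G_{uv}$ are thus symmetric and nonnegative. They satisfy $\sum_v\omega_{uv}=1-t\operatorname{Im}\mathcal G_{uu}\le1$. By (2.1),
$$\mathbb P(o\in\mathcal I)-\mathbb E[t\operatorname{Im}\mathcal G_{oo}]\le\mathbb E\sum_{v\sim o}\mathbf 1\{o\in\mathcal I\}\,\omega_{ov}=\mathbb E\sum_{v\sim o}\mathbf 1\{v\in\mathcal I\}\,\omega_{ov}\le\mathbb P(o\in\mathcal J).$$
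Letting $t\downarrow0$ proves the lower bound.

**Step 4: estimates for $r_m$.** On $[0,r_m]$, the function $\varphi$ is concave and $0\le\varphi(r)\le r$. Moreover,
$$1=\int_0^{r_m}\frac{r^{m-1}\varphi(r)}{(1-r)^2}\,dr.\tag{5.4}$$
Since $\int_0^{3/4}r^2(1-r)^{-2}dr=15/4-2\log4<1$, we get $r_2>3/4$.

For $m=3$, insert $\varphi(s)\ge s\varphi(r)/r$ into the identity $\varphi(r)=r-\int_0^r(r-s)s^2(1-s)^{-2}\varphi(s)\,ds$. This yields
$$\varphi(r)\le r\Big(1+\frac{r^4}{20}+\frac{r^5}{15}+\frac{r^6}{14}+\frac{r^7}{14}\Big)^{-1},$$
which is at most $r/1.029$ when $r\ge2/3$. The function
$$J(r)=\int_0^r\frac{s^3\,ds}{(1-s)^2}=\frac r{1-r}+3\log(1-r)+2r+\frac{r^2}2$$
satisfies $J(2/3)=0.2597\ldots$ and $J(0.794)=1.0179\ldots$ If $r_3\le0.794$, the right side of (5.4) is therefore at most $0.26+0.759/1.029<1$, a contradiction. Finally, $0.794^3>1/2$. ∎

*Proof of Theorem 2.4 and Theorem 2.3(2).* Propositions 4.1, 5.2 and 5.3 give everything except the convergence of the nullity. For this we use Lück's argument [15].

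The polynomial $\det(tD_n-A_n)$ has integer coefficients, and $\det D_n\le(2m)^n$. So the product of the absolute values of the nonzero eigenvalues of $W_n$ is at least $(2m)^{-n}$. As $\|W_n\|\le1$, for $0<\epsilon<1$ we get
$$\mu_n(\{\lambda:0<|\lambda-1|<\epsilon\})\le\frac{\log(2m)}{\log(1/\epsilon)}.$$
Together with Theorem 2.2, this gives $\mu_n(\{1\})\to\mu(\{1\})$ in probability. ∎

### 5.4 Stability under deletion of the oldest vertices

**Proposition 5.4** (Stability). *Let $m\ge4$. The following holds for all sufficiently small $\epsilon>0$, all $0\le\tau\le\epsilon$ and all $0<\delta<1$. Delete from $[n]$ every vertex $v\le\epsilon^2n$, and every vertex $v>(1-\delta)n$ with $w_{v,1}\le\tau^2n$. The remaining set $\Omega$ satisfies*
$$\limsup_{n\to\infty}\ \frac1n\,\mathbb E\dim\ker A_n[\Omega]\le\epsilon^{7/2}.$$

*Proof.* **Step 1: passage to the tree.** Given $G_n$, the first edge of each vertex is uniform among the edges it sends, independently over vertices. Make the same random choices in $\mathcal T$, and perform the corresponding deletions. The resulting marked tree is again a local limit, so it satisfies (2.1).

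Let $\nu$ be the expected spectral mass at zero, at the root, of the compression of $W_\infty$ to the remaining forest. A deleted root contributes zero. By Theorem 2.1, convergence of moments and the portmanteau theorem, the upper limit in the statement is at most $\nu$.

Let $(a_1,b_1)$ be the probabilities that a child is retained and resonant. Let $(a_2,b_2)$ be the probabilities that it is retained and open. They do not depend on the position of the parent as long as that position exceeds $\epsilon$. They vanish on $(0,\epsilon]$.

A vertex at $x>\epsilon$ has an older child in $(0,\epsilon]$ with probability at most $m\epsilon/x$. So for $\{i,j\}=\{1,2\}$,
$$0\le a_i^*-a_j\le\frac{m\epsilon}x,\qquad0\le b_i^*-b_j\le\frac{m\epsilon}x .\tag{5.5}$$
Also $b_1\le b_2$. Proposition 3.2, applied conditionally on the root being retained, gives
$$0\le\nu\le\int_0^12x(F_2-\Psi_1)\,dx+2m\epsilon,\qquad\nu\le\sup F_2 .\tag{5.6}$$

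**Step 2: compactness.** Take any sequence of parameters with $\epsilon\to0$. Along a subsequence, the $1$-Lipschitz functions $P_i$ and $Q_i$ converge uniformly. By (5.5), the functions $a_i$ and $b_i$ then converge pointwise to a solution. By (5.6), this solution has $M\ge0$, so Proposition 5.2 applies. Hence, uniformly in $\tau$ and $\delta$,
$$\beta:=\int_0^1(a_1+b_1)\to0,\qquad V_2(0)\to1\qquad\text{as }\epsilon\to0 .$$

**Step 3: contraction.** By (3.5) and (5.5), $1-b_2\le(m+1)(\beta+\epsilon)/x$. Since also $1-b_2\le1$, integration gives $U_2\le C(\beta+\epsilon)^{9/10}$.

For small $\epsilon$ we have $V_2\ge1/2$. As $m\ge4$, it follows that $a_1,b_1\le CU_2^3$. Thus $\beta\le C(\beta+\epsilon)^{27/10}$, and Step 2 forces $\beta\le\epsilon$ for small $\epsilon$. Finally,
$$\nu\le\sup F_2\le C\epsilon^{18/5}\le\epsilon^{7/2}.\qquad∎$$

## 6. Degrees and unique neighbors

### 6.1 Degree estimates

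The following bounds are of a standard kind.

**Lemma 6.1.**

1. *For $t\ge\max(v,2)$ and $D>0$, we have $\mathbb P(d_t(v)\le D)\le CD\sqrt{v/t}$.*
2. *Every moment of $\xi_v=\sup_{t\ge\max(v,2)}d_t(v)\sqrt{v/t}$ is bounded uniformly in $v$.*
3. *If $t\ge j\to\infty$, then $\operatorname{vol}_t([j])/(2m\sqrt{jt})\to1$ in $L^2$.*

*Proof.* From time $t$ to $t+1$, a degree $d$ increases by $B\sim\operatorname{Bin}(m,hd/m)$, where $h=1/(2(t-1))$. Since
$$\frac B{d+B-1}\ge\frac Bd-\frac{B(B-1)}{d^2},$$
we have $\mathbb E\frac1{d+B-1}\le\frac{1-h+h^2}{d-1}$. Iteration and Markov's inequality prove (1).

Let $\Phi_r(d)=d(d+1)\cdots(d+r-1)$. Then
$$\mathbb E\,\Phi_r(d+B)\le\Phi_r(d)\,\mathbb E(1+r/d)^B\le\Phi_r(d)\,e^{rh}.$$
The maximal inequality for nonnegative supermartingales gives $\mathbb P(\xi_v>y)\le C_ry^{-r}$ for every integer $r\ge1$. This proves (2).

The volume of $[j]$ obeys the same recursion, starting from $2m(j-1)$. Its mean is $(1+o(1))2m\sqrt{jt}$. The case $r=2$ bounds its second moment by $(1+o(1))4m^2jt$, which proves (3). ∎

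### 6.2 Small sets have a unique neighbor

Call $v$ *loose* if it has no younger neighbor in $G_n$ and $w_{v,1}\le v/2$.

**Proposition 6.2** (Unique neighbors). *Let $m\ge4$ and $\kappa>0$. There is $\eta\in(0,e^{-10})$ such that the following holds with probability at least $1-\kappa-o(1)$. For every $S\subset[n]$ with $1\le s=|S|\le\eta n$, some vertex $v>s\log(n/s)$ that is not loose is adjacent to exactly one vertex of $S$.*

*Proof.* Put $\gamma=1/1000$ and
$$\Lambda=n/s,\qquad K=s\log\Lambda,\qquad K_1=s\Lambda^{1/12},\qquad K_2=s\Lambda^{1/4}.$$
In this proof, constants may depend on $\kappa$. We choose $\eta$ last, so $\Lambda$ is as large as needed. Call a set $S$ that violates the conclusion *bad*.

**Step 1: bad sets have small volume.** Fix $S$. Say that $t>K$ *hits* $S$ if it sends an edge to $S$. The hit is *clean* if $w_{t,2}\in S$ and all other endpoints of $t$ lie in $(t/2,t)\setminus S$.

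The set $(t/2,t)\setminus S$ has $\pi_{t-1}$-measure at least $1/10$. Given the past and a hit, the hit is therefore clean with probability at least $10^{1-m}/m$.

A vertex with a clean hit is not loose. It has exactly one neighbor in $S$ unless it receives an edge from $S$, which happens for at most $ms$ vertices. So a bad set has at most $ms$ clean hits.

For large $C$, Chernoff's bound shows that the probability of at least $CK$ hits, at most $ms$ of them clean, is at most $\Lambda^{-3s}$. There are at most $(e\Lambda)^s$ sets of size $s$. Hence whp every bad set satisfies
$$\operatorname{vol}_n(S)\le m(s+K+CK)\le s\Lambda^\gamma.\tag{6.1}$$

**Step 2: bad sets contain few old vertices.** By Lemma 6.1(1), the expected number of $v\le2K_2$ with $d_n(v)\le\Lambda^{1/16}$ is at most $Cs\Lambda^{-1/16}$. Apply Markov's inequality to the values of $s$ that are powers of $2$.

With probability at least $1-C\eta^{1/16}$, it follows that for every $s\le\eta n$ at most $\gamma s$ vertices $v\le K_2$ have $d_n(v)\le\Lambda^{1/16}$. Then (6.1) implies
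$$|S\cap[1,K_2]|\le2\gamma s.\tag{6.2}$$

**Step 3: uniform volume bounds.** By Lemma 6.1(2), we have $\sum_{v\le n}\xi_v^{1/\gamma}\le Cn$ with probability at least $1-\kappa/2$. Also $\pi_{u-1}(v)\le C\xi_v/\sqrt{uv}$. On this event, Hölder's inequality gives
$$\pi_{u-1}([1,K_1])\le p_1(u):=C\Lambda^\gamma\sqrt{\frac{K_1}u},\qquad\pi_{u-1}(B)\le p_2(u):=\frac{Cs\Lambda^{2\gamma}}{\sqrt{uK_1}}.\tag{6.3}$$
These bounds hold for all $s$, all $K_2<u\le n$, and all $B\subset(K_1,u)$ with $|B|\le s\Lambda^\gamma$. In this range, $p_1(u)$ and $p_2(u)$ are at most $1$.

**Step 4: union bound.** Fix $S$ and expose the edges in order of creation. Classify each edge sent by a vertex $u\in S$ with $u>K_2$ as follows.

- Type I: its endpoint is at most $K_1$.
- Type II: its endpoint exceeds $K_1$ and is already adjacent to $S$.
- Type III: neither of the above.

The endpoint of a type III edge exceeds $K$ and is not loose. If $S$ is bad, this endpoint must later receive a type II edge. Distinct type III edges have distinct endpoints. So they are matched injectively to later type II edges.

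Fix a pattern of types admitting such a matching. Stop the exposure as soon as (6.1) or (6.3) is violated. The probability of completing the pattern is at most the product of $p_1(u)$ over its type I edges and $p_2(u)$ over its type II edges.

Since $p_2$ decreases, a matched pair sent at times $u\le u'$ contributes at most $\sqrt{p_2(u)p_2(u')}$. Using $m\ge4$, the whole product is therefore at most
$$\prod_{u\in S,\ u>K_2}\max\big(p_1(u),\sqrt{p_2(u)}\big)^m\le\prod_{u\in S,\ u>K_2}\big(p_1(u)^4+p_2(u)^2\big).$$
Furthermore,
$$\sum_{K_2<u\le n}\big(p_1(u)^4+p_2(u)^2\big)\le Cs\Lambda^{4\gamma-1/12}\log\Lambda\le s\Lambda^{-1/15}.$$

There are at most $3^{ms}$ patterns. Summing over the sets of size $s$ that satisfy (6.2) gives at most
$$3^{ms}\sum_{j\le2\gamma s}\frac{K_2^{\,j}}{j!}\,\frac{(s\Lambda^{-1/15})^{s-j}}{(s-j)!}\le C^s\Lambda^{-s/20}.$$
For small $\eta$, the sum of this bound over $1\le s\le\eta n$ tends to zero. ∎

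## 7. Restoring the hubs and invertibility

Fix $m\ge4$ and $\kappa>0$, and take $\eta$ from Proposition 6.2. Put $\eta_0=\min(\eta/4,1/(10m))$. Choose $\eta_1\in(0,\eta_0/8)$ so that every set of size $r$ has at most $e^{\eta_0r/32}$ subsets of size at most $\eta_1r$.

Next take $\epsilon$ small in terms of these constants, with $1/\epsilon$ an integer, and set
$$\delta=\epsilon^{2/3},\qquad n_0=\lfloor(1-\delta)n\rfloor,\qquad k_0=\lfloor\epsilon^2n\rfloor,\qquad k_1=\lfloor\log n\rfloor.$$
Write $A=A_n$ and $\pi=\pi_{n_0}$. Constants $C$ do not depend on $\epsilon$.

### 7.1 A reservoir of independent edges

We may generate each $w_{t,i}$ by picking a uniform half-edge of $G_{t-1}$ and taking its vertex. Index each half-edge by the edge it belongs to and by its end. The picks are then independent uniform variables on deterministic sets.

Call a vertex $y\in(n_0,n]$ *pure* if

- all its picks are half-edges of $G_{n_0}$, and
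- neither half of any edge sent by $y$ is picked by time $n$.

Let $Y$ be the set of pure vertices. A pure vertex has no younger neighbor.

Changing the picks of pure vertices, within $G_{n_0}$, changes neither $Y$ nor $G_n-Y$. Let $\mathcal F$ be generated by $Y$ and the picks of the other vertices. It follows that, **given $\mathcal F$, the endpoints $w_{y,i}$ with $y\in Y$ and $i\le m$ are independent with law $\pi$.**

For $0\le j\le k\le k_0$, define
$$Y_j=\{y\in Y:w_{y,1}\le j\},\qquad R_{j,k}=Y_k\setminus Y_j,$$
$$\Omega_{j,k}=[n]\setminus([k]\cup Y_j),\qquad\nu(j,k)=\dim\ker A[\Omega_{j,k}].$$
Thus $\Omega_{j,k}=\Omega_{k,k}\cup R_{j,k}$, and all vertices of $Y_{k_0}$ are loose. Our goal is $\nu(0,0)=0$.

For $j<k$, let $\mathcal H_{j,k}$ be generated by $\mathcal F$, the set $Y_j$, and the variables
$$\max(w_{y,1},k),\ w_{y,2},\ \dots,\ w_{y,m}\qquad(y\in Y).$$
This $\sigma$-field determines $R_{j,k}$ and $A[\Omega_{j,k}]$, and it increases as $k$ decreases. Given $\mathcal H_{j,k}$, the column of vertex $k$, restricted to $\Omega_{j,k}$, is a known vector plus
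$$\sum_{y\in R_{j,k}}\zeta_y\delta_y .\tag{7.1}$$
Here the $\zeta_y=\mathbf 1\{w_{y,1}=k\}$ are independent Bernoulli variables with parameter $p_{j,k}=\pi(k)/\pi((j,k])$.

We will use two facts about adding a row and the matching column to a symmetric matrix. The nullity changes by at most one. It decreases by one if the new column is not orthogonal to the old kernel.

### 7.2 Initial estimates

Call $i$ *good* if $\lambda_i:=|Y|\pi(i)\ge(n/i)^{1/10}$. Call a pair $(j,k)$ *wide* if either

- $k_1<k\le k_0$ and $0\le j\le0.9k$, or
- $2\le k\le k_1$ and $j=0$.

**Lemma 7.1.** *With probability at least $1-C\epsilon^{1/10}-o(1)$, the following hold.*

1. *For every $k\le k_0$, at most $k/100$ vertices of $[k]$ are not good. All vertices of $[k_1]$ are good.*
2. *Every wide pair satisfies $|R_{j,k}|\ge\frac k{40}(n/k)^{1/10}$. If in addition $k$ is good, then*
$$p_{j,k}(1-p_{j,k})\,|R_{j,k}|\ge\tfrac14(n/k)^{1/10}.\tag{7.2}$$
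3. *For all $j\le k_0$, we have $\nu(j,k_0)\le k_0/10$.*

*Proof.* (1) Each vertex after $n_0$ fails to be pure with probability at most $C\delta$. Hence $|Y|\ge\delta n/2$ with probability at least $1-C\delta$.

On this event, a vertex $i\le k_0$ is good whenever $d_{n_0}(i)\ge(n/i)^{0.45}$, because $\delta\ge(i/n)^{1/3}$. By Lemma 6.1(1), this degree bound fails with probability at most $C(i/n)^{0.05}$. Use Markov's inequality over dyadic $k$, and a union bound on $[k_1]$.

(2) By (1), a wide pair satisfies
$$\lambda':=\sum_{j<i<k}\lambda_i\ge\max(1,k/20)\,(n/k)^{1/10}.$$
Given $\mathcal F$, the size $|R_{j,k}|$ is binomial with mean $\lambda'+\lambda_k\ge n^{1/10}/20$. So whp it is at least half its mean for all wide pairs. Both claims follow, since $p_{j,k}=\lambda_k/(\lambda'+\lambda_k)$.

(3) Let $Y_j^*=\{v>n_0:w_{v,1}\le j\}$. For $v>n_0$, Lemma 6.1(3) gives $\mathbb P(w_{v,1}\le k_0)\le C\epsilon$. It also shows that the first pick of $v$ is a half-edge at $[k_0]$ created after time $n_0$ with probability at most $C\delta\epsilon$. Given the past and the first pick, the other ways of failing to be pure have total probability at most $C\delta$. Therefore
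$$\mathbb E|Y_{k_0}^*\setminus Y|\le C\delta^2\epsilon n=C\epsilon^{7/3}n .$$
So $|Y^*_{k_0}\setminus Y|\le k_0/30$, except with probability $C\epsilon^{1/3}$.

For $0\le i\le1/\epsilon$, put $j_i=\lfloor(i\epsilon^2)^2n\rfloor$. Apply Proposition 5.4 with $\tau=i\epsilon^2$, and then Markov's inequality. Except with probability $C\epsilon^{1/2}$, all the matrices $A\big[[n]\setminus([k_0]\cup Y^*_{j_i})\big]$ have nullity at most $k_0/30$.

Finally, Lemma 6.1(3) and binomial concentration show that whp, for all $i<1/\epsilon$,
$$|Y_{j_{i+1}}\setminus Y_{j_i}|\le3\delta\epsilon^2n\le k_0/30.$$
Thus each $\Omega_{j,k_0}$ differs from one of the index sets above by at most $2k_0/30$ vertices, which proves (3). ∎

### 7.3 Kernel vectors meet the reservoir

The next lemma links the two parameters. A bound on $\nu(k,k)$ controls the kernel vectors of $A[\Omega_{j,k}]$.

**Lemma 7.2** (Spreading). *With probability at least $1-\kappa-o(1)$, the following holds for all $0\le j<k\le k_0$ such that $R=R_{j,k}$ satisfies*
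$$|R|\ge n^{1/10}/40,\qquad\nu(k,k)+k\le\eta_1|R|.\tag{7.3}$$
*Let $f\in\mathbb R^n\setminus\{0\}$ satisfy $f=0$ on $Y_j$ and $Af=0$ on $\Omega_{k,k}$. Assume that $|\operatorname{supp}f|\ge k/10$ or $k\le k_1$. Then*
$$\big|\{y\in R:\ f(y)\ne0\ \text{ or }\ (Af)(y)\ne0\}\big|>\eta_1|R|.$$

*Proof.* **Step 1: the support is large.** Work on the event of Proposition 6.2, and suppose that $s=|\operatorname{supp}f|\le\eta n$. Then
$$s\log(n/s)\ge\max(10s,\log n)\ge k.$$
So some vertex of $\Omega_{k,k}$ is adjacent to exactly one vertex of the support. At that vertex $Af\neq0$, a contradiction. It therefore suffices to treat vectors with $|\operatorname{supp}f|>\eta n$, which we call *large*.

**Step 2: no value dominates.** Let $f$ be large, with $Af=0$ on $\Omega_{k,k}$. We claim that
$$\pi(f=c)\le1-\eta_0\qquad\text{for every }c\in\mathbb R.\tag{7.4}$$
For $c=0$, the support contains at least $\eta n/2$ vertices of $[n_0]$. Each has $\pi$-measure at least $1/(2n)$, so (7.4) holds.

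Suppose that (7.4) fails for some $c\ne0$. At most $2mn\eta_0+m(n-n_0)\le n/2$ vertices of $[n_0]$ then have a neighbor at which $f\ne c$. Hence some $v\in(k_0,n_0]$ satisfies $(Af)(v)=c\,d_n(v)\ne0$, a contradiction.

**Step 3: random equations.** Fix $j$ and $k$. Condition on $\mathcal F$ and on the first endpoints of all pure vertices. Fix $Z\subset R$ with $|Z|\le\eta_1|R|$, and condition also on the remaining endpoints of the pure vertices outside $R\setminus Z$. This determines $\nu(k,k)$ and the space
$$E_Z=\{f:\ f=0\text{ on }Y_k\setminus Z,\ \ Af=0\text{ on }\Omega_{k,k}\}.$$
The elements of $E_Z$ that vanish on $[k]\cup Z$ form $\ker A[\Omega_{k,k}]$. Under (7.3), therefore,
$$\dim E_Z\le\nu(k,k)+k+|Z|\le2\eta_1|R|.$$

Expose the remaining endpoints of the vertices $y\in R\setminus Z$, one vertex at a time. After each exposure, impose the equation
$$(Af)(y)=\sum_{i=1}^mf(w_{y,i})=0.$$
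While the current space contains a large vector, (7.4) shows that its dimension drops with conditional probability at least $\eta_0$. There are at least $|R|/2$ equations. By Chernoff's bound, a large vector survives all of them with probability at most $e^{-\eta_0|R|/16}$.

Sum over the at most $e^{\eta_0|R|/32}$ choices of $Z$, and over the at most $n^2$ pairs $(j,k)$. The total is $o(1)$. A large vector violating the lemma would survive when $Z$ is the set displayed in the statement. ∎

### 7.4 Anti-concentration

We use the linear and quadratic Littlewood–Offord inequalities. The decoupling argument for (2) is from [7, 8].

**Lemma 7.3.** *Let $(\zeta_y)_{y\in R}$ be independent Bernoulli variables with parameter $p\in(0,1)$, where $R$ is finite and nonempty. Let $q\ge1$ and $\Delta=p(1-p)q$.*

1. *An affine function with at least $q$ nonzero linear coefficients vanishes with probability at most $C\Delta^{-1/2}$.*
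2. *Let $H$ be a quadratic polynomial. Suppose that for each $y$ there are at least $q$ indices $y'\ne y$ for which $\zeta_y\zeta_{y'}$ has a nonzero coefficient. Then $\mathbb P(H=0)\le C\Delta^{-1/4}$.*

*Proof.* Part (1) is a case of the Kolmogorov–Rogozin inequality [18].

For (2), take a maximum cut $R=R'\cup R''$ of the graph of nonzero mixed coefficients. Every index has at least $q/2$ neighbors across the cut. Let $\widetilde H$ be obtained from $H$ by resampling the variables in $R''$. By Cauchy–Schwarz,
$$\mathbb P(H=0)^2\le\mathbb P(H-\widetilde H=0).$$
The difference $H-\widetilde H$ is affine in the variables indexed by $R'$. By (1), each of its linear coefficients vanishes with probability at most $C\Delta^{-1/2}$. By Markov's inequality, at least $|R'|/2\ge q/4$ of them are nonzero, except with probability $C\Delta^{-1/2}$. Apply (1) again. ∎

### 7.5 Descent to logarithmic nullity

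**Proposition 7.4** (Descent). *On the events of Lemmas 7.1 and 7.2, and outside a further event of probability $o(1)$,*
$$\nu(j,k)\le k/2\qquad\text{for all }k_1\le k\le k_0\text{ and }0\le j\le k.$$

*Proof.* **Step 1: few steps fail.** For $j<l\le k_0$, step $(j,l)$ adds vertex $l$ to $\Omega_{j,l}$. Call the step *active* if (7.2) holds for $(j,l)$ and some vector of $\ker A[\Omega_{j,l}]$ has more than $\eta_1|R_{j,l}|$ nonzero coordinates in $R_{j,l}$. This event belongs to $\mathcal H_{j,l}$.

An active step *fails* if it does not lower the nullity. By (7.1) and Lemma 7.3(1), the conditional probability of failure is at most
$$C\eta_1^{-1/2}(n/l)^{-1/20}\le C\eta_1^{-1/2}\epsilon^{1/10}\le\frac1{100}.$$
So for fixed $j$ and $k'$, the number of failures with $l\le k'$ is stochastically dominated by $\operatorname{Bin}(k',1/100)$. Since $\sum_{k'\ge k_1}(k'+1)e^{-ck'}=o(1)$, whp this number is at most $k'/50$ for all $k_1\le k'\le k_0$ and $j\le k'$.

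**Step 2: downward induction on $k$.** Assume the conclusion for all larger values of $k$, and fix $j\le k$. Let $k'\ge k$ be the least index with $\nu(j,k')\le k'/10$. It exists by Lemma 7.1(3).

Consider a good vertex $l$ with $10k/9\le l<k'$. The pair $(j,l)$ is wide, and $\nu(l,l)\le l/2$ by the induction hypothesis. Lemma 7.1(2) therefore gives (7.3), as $\epsilon$ is small. Since $\nu(j,l)>l/10$, some kernel vector has support larger than $l/10$. Extend it by zero and apply Lemma 7.2. This shows that step $(j,l)$ is active.

Consequently, among the steps $l=k',\dots,k+1$, the number that do not lower the nullity is at most
$$1+\frac k9+\frac{k'}{100}+\frac{k'}{50}.$$
Each of these raises it by at most one. Hence
$$\nu(j,k)\le\frac{k'}{10}-(k'-k)+2\Big(1+\frac k9+\frac{3k'}{100}\Big)=\frac{11}9k-0.84k'+2\le\frac k2,$$
where we used $k'\ge k\ge k_1$ and took $n$ large. ∎

### 7.6 From logarithmic nullity to invertibility

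*Proof of Theorem 2.3(1).* For $1\le k\le k_1$, restrict the bilinear form of $A$ to the vectors that are constant on $[k]$. Let $M_k$ be its matrix in the basis $\mathbf 1_{[k]},\delta_{k+1},\dots,\delta_n$. Then $M_1=A$.

For $k\ge2$, the matrix $M_k$ is determined by $\mathcal H_{0,k}$. Adjoining $\delta_k$ to the basis shows that $M_{k-1}$ is congruent to
$$\begin{pmatrix}M_k&\mathbf c\\\mathbf c^{\mathsf T}&0\end{pmatrix},\qquad\mathbf c=\mathbf c_0+\sum_{y\in Y_k}\zeta_y\delta_y .$$
Here $\mathbf c_0$ is $\mathcal H_{0,k}$-measurable, and the $\zeta_y$ are as in (7.1).

Call $k$ *regular* if (7.2) holds for $(0,k)$ and one of the following is true.

- The matrix $M_k$ has a kernel vector with at least $\eta_1|Y_k|/2$ nonzero coordinates in $Y_k$.
- The matrix $M_k$ is invertible, and for every $y\in Y_k$ the vector $M_k^{-1}\delta_y$ has at least $\eta_1|Y_k|/2$ nonzero coordinates in $Y_k\setminus\{y\}$.

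Regularity is $\mathcal H_{0,k}$-measurable. In the first case, apply Lemma 7.3(1) to the inner product of $\mathbf c$ with the kernel vector. In the second case, apply Lemma 7.3(2) to $\mathbf c^{\mathsf T}M_k^{-1}\mathbf c$, which vanishes exactly when $M_{k-1}$ is singular. In both cases,
$$\dim\ker M_{k-1}=\max(\dim\ker M_k-1,\,0)\tag{7.5}$$
except with conditional probability $C\eta_1^{-1/4}(n/k)^{-1/40}$. So whp (7.5) holds for every regular $k\le k_1$.

Now work on the events of Lemmas 7.1 and 7.2 and of Proposition 7.4. We claim that every $k$ with $2\le k\le k_1$ is regular.

First, $\nu(k,k)\le\nu(k,k_1)+k_1\le2\log n$. By Lemma 7.1, the pair $(0,k)$ therefore satisfies both (7.2) and (7.3). Next, a nonzero kernel vector of $M_k$, or a vector $M_k^{-1}\delta_y$ with $y\in Y_k$, represents a nonzero $f\in\mathbb R^n$. For this $f$, the vector $Af$ vanishes outside $[k]$, except at no more than one vertex of $Y_k$. Lemma 7.2 shows that $f$ has more than $\eta_1|Y_k|-1$ nonzero coordinates in $Y_k$. This proves the claim.

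Finally,
$$\dim\ker M_{k_1}\le\nu(0,k_1)+1\le k_1/2+1\le k_1-1.$$
Applying (7.5) for $k=k_1,\dots,2$ gives $\ker A=\ker M_1=\{0\}$. We have shown that
$$\limsup_{n\to\infty}\mathbb P(\det A_n=0)\le\kappa+C\epsilon^{1/10}.$$
Let $\epsilon\to0$ and then $\kappa\to0$. ∎
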